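# Sublinear Convergence of a Homotopy Continuation Method for Linear Complementarity Problems with $P_0$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method of Kojima, Megiddo and Noma traces the solutions of

$$(x_1y_1,\dots,x_ny_n,\ y-Mx-q)=tc,\qquad (x,y)\ge 0,$$

by Newton steps with a fixed centering parameter and a backtracking line search. Its parameter $t$ tends to zero for every $q$ if the $n\times n$ matrix $M$ is both a $P_0$-matrix and an $R_0$-matrix. For a fixed such matrix, let $N_M(\epsilon)$ be the largest number of iterations needed to reach $t\le\epsilon$, over bounded $q$ and all admissible initial points. For every choice of the parameters of the method, we show that $N_M(\epsilon)=O(\log(1/\epsilon))$ if $M$ is sufficient, and that otherwise $N_M(\epsilon)$ lies between constant multiples of $\epsilon^{-1/2}$ and $\epsilon^{-(n-2)}$. The exponent $1/2$ is attained, and for every even $n\ge4$ some matrix requires the exponent $(n-2)/2$. In these lower bounds, $q$ and the initial point depend on $\epsilon$. For a restricted range of parameters, we also construct fixed problems of large order $n$, with fixed initial points, for which $t^k\ge \text{const}\cdot k^{-2.01/n}$ at every iteration $k$.

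## 1. Introduction

Let $M$ be a real $n\times n$ matrix and $q\in R^n$. The *linear complementarity problem* asks for a zero $z=(x,y)\ge0$ of the mapping

$$F(z)=(x_1y_1,\dots,x_ny_n,\ y-Mx-q).$$

Kojima, Megiddo and Noma [7] solve this problem, and its nonlinear counterpart, by tracing the *trajectory* $\{z>0: F(z)=tc,\ t>0\}$. Their algorithm has the following parameters:

- a positive unit vector $c=(a,b)\in R^{2n}$;
- a closed convex cone $U\subset R^{2n}_{++}\cup\{0\}$ with $c$ in its interior;
- numbers $\beta,\chi\in(0,1)$ and $\phi>0$ with $(1+\phi)\beta<1$.

**ALG1.** Given $z>0$ with $F(z)\in U$, put $t=c\cdot F(z)$ and solve $DF(z)\Delta z=\beta tc-F(z)$. Move to $z+\theta\Delta z$, where $\theta$ is the first of $1,\chi,\chi^2,\dots$ such that

$$z+\theta\Delta z\ge0,\qquad F(z+\theta\Delta z)\in U, \tag{1}$$

$$c\cdot F(z+\theta\Delta z)\le(1-\theta+\theta(1+\phi)\beta)\,t. \tag{2}$$

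Theorem 6.2 of [7] shows that the successive values $t^k$ decrease to zero under Condition 1.5 of that paper. It gives no rate. We study the rate for the following matrices.

**Condition 1.1.**

(i) $M$ is a $P_0$-matrix: its principal minors are nonnegative.

(ii) $M$ is an $R_0$-matrix: for $q=0$, the only solution is $z=0$.

Under this condition the problem is solvable for every $q$ (Aganagić and Cottle [1]), and hence strictly feasible for every $q$. A normalization argument using (ii) shows that $z\ge0$ is bounded when $F(z)$ and $q$ are. Thus Condition 1.5 of [7] holds for every $q$. Conversely, that condition for $q=0$ implies Condition 1.1.

The last section of [7] announces globally linear convergence of a modified algorithm for $P$-matrices, and an extension to a wider subclass of the $P_0$-matrices. The subclass appeared in Kojima, Megiddo, Noma and Yoshise [8]. It consists of the matrices for which some $\kappa\ge0$ satisfies

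$$\sum_j u_j(Mu)_j\ge-4\kappa\sum_j\max\{0,u_j(Mu)_j\}\quad\text{for every }u\in R^n. \tag{3}$$

By Väliaho [13], these are exactly the *sufficient* matrices of Cottle, Pang and Venkateswaran [5]: those for which $u_j(Mu)_j\le0$ for all $j$ forces equality for all $j$, and likewise for $M^T$.

Recent complexity bounds still require a finite $\kappa$ (E.-Nagy and Végh [6], Ma, Végh and Vladu [10]). Under Condition 1.1, Burke and Xu [3] obtained globally linear convergence of a noninterior method, with an additional nondegeneracy assumption. The lower bounds of Todd and Ye [12] and Allamigeon et al. [2] concern linear programs of growing size, and that of Monteiro and Wright [11] excludes superlinear convergence. To our knowledge, it has not been determined whether linear convergence of ALG1 extends beyond the sufficient matrices.

Fix $M$ and the parameters. Call $(q,z)$ *admissible* if $\|q\|_\infty\le3$, $z>0$, $F(z)\in U$ and $c\cdot F(z)\le1$. The numbers 3 and 1 are only normalizations. Let $N_M(\epsilon)$ be the supremum, over admissible $(q,z^1)$, of the number of iterates with $t^k>\epsilon$. Under Condition 1.1 we prove the following, as $\epsilon\to0$.

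(a) For all parameters, $N_M(\epsilon)=O(\log(1/\epsilon))$ if $M$ is sufficient. For **every** other matrix, $N_M(\epsilon)$ is $\Omega(\epsilon^{-1/2})$ and $O(\epsilon^{-(n-2)})$ (Theorems 3.5 and 5.1).

(b) For all parameters, a $3\times3$ matrix has $N_M(\epsilon)=\Theta(\epsilon^{-1/2})$. For every even $n\ge4$, a matrix with entries $0,\pm1$ has $N_M(\epsilon)=\Omega(\epsilon^{-(n-2)/2})$ (Theorems 5.2 and 6.2).

(c) Suppose that $\beta$ is slightly larger than $1/3$, $\chi$ is small, and $U$ is a narrow one-sided cone. Then there are fixed problems of arbitrarily large order $n$ on which a single sequence has $t^k=\Omega(k^{-2.01/n})$ (Theorem 7.2). Every sequence has $t^k=O(k^{-1/(n-2)})$.

The bound for sufficient matrices in (a) follows the standard argument of [8]. The lower bounds in (a) and (b) start on the trajectory, with $t^1$ proportional to $\epsilon$ and with $q$ depending on $\epsilon$. They show that sufficiency is necessary for a linear rate that is uniform in $q$. Result (c) shows that, for some parameters, a linear rate fails even if it may depend on all the data and on the initial point.

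Section 2 lists notation, and Section 3 proves the upper bounds. Section 4 shows that the line search jams against the boundary of $U$ when one variable moves much faster than the others. Jamming is known in nonconvex programming (Wächter and Biegler [14]); here it is temporary, and we estimate its duration. Sections 5, 6 and 7 contain the constructions.

## 2. Symbols and Notation

$e=(1,\dots,1)$, $X=\operatorname{diag}x$, $Y=\operatorname{diag}y$, $r=y-Mx-q$.

$p_j=\Delta x_j/x_j$, $\ p'_j=\Delta y_j/y_j$ : the relative Newton directions.

$g_j=\beta ta_j/(x_jy_j)-1$.

$E_j=\Delta x_j\Delta y_j=x_jy_jp_jp'_j$ : the second-order errors.

$z^+$, $t^+$, etc. : values after one iteration.

$U_\gamma=\{u\in R^{2n}_+: u_j\ge\gamma\,(e\cdot u)/(2n)\text{ for all }j\}$, $0<\gamma<1$ : the one-sided cone. It is always used with $c=e/\sqrt{2n}$.

$A\lesssim B$ : $A\le CB$ for a positive constant $C$ depending only on $M$ and the parameters. The same convention applies to $O(\cdot)$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

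The Newton equation reads

$$p_j+p_j'=g_j,\qquad \Delta y=M\Delta x+\Delta r,\qquad \Delta r=\beta tb-r,$$

and it gives

$$F(z+\theta\Delta z)=(1-\theta)F(z)+\theta\beta tc+\theta^2(E,0). \tag{4}$$

Condition 1.1 is assumed throughout.

## 3. Upper Bounds

**Lemma 3.1.** *The following hold at every admissible point.*

(i) *Each coordinate of $F(z)$ is $\asymp t$. Moreover $t\lesssim x_j,y_j\lesssim1$, $\ -1<g_j\lesssim1$, and $\Delta r=O(t)$.*

(ii) *If $0<\theta\le1$ and the right-hand side of (4) lies in $U$, then $z+\theta\Delta z>0$.*

(iii) *The chosen step satisfies $t^+\asymp t$ and $1+\theta p_j\asymp1+\theta p'_j\asymp1$. In particular $\theta|p_j|\lesssim1$ and $|\log(x_j^+/x_j)|\asymp\theta|p_j|$, and similarly for $y_j$.*

(iv) *The chosen step satisfies $\theta\gtrsim1/(1+\|p\|^2)$.*

*Proof:* (i) The set $\{u\in U:c\cdot u=1\}$ is a compact subset of $R^{2n}_{++}$, and $z$ is bounded.

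(ii) The last $n$ coordinates in (4) are positive, so all coordinates are. The factors $1+\theta p_j$ and $1+\theta p_j'$ therefore have a positive product. Their sum $2+\theta g_j$ is also positive.

(iii) The last $n$ coordinates in (4) are $\gtrsim t$, so $t^+\asymp t$. Hence the two factors have product $\asymp1$ and bounded sum.

(iv) We have $\|E\|\lesssim t(1+\|p\|^2)$. If $\theta\|E\|/t$ is below a suitable constant, then $\beta tc+\theta(E,0)\in U$ and $\theta\,a\cdot E\le\phi\beta t$. Both (1) and (2) then follow from (4). ∎

We shall use principal pivoting. If $\det M_{JJ}\neq0$, exchanging the names of $x_j$ and $y_j$ for $j\in J$ replaces $M$ by its *principal pivotal transform* $\bar M$. The principal minor of $\bar M$ on a set $S$ is that of $M$ on the symmetric difference of $S$ and $J$, divided by $\det M_{JJ}$. Thus $\bar M$ also satisfies Condition 1.1. In the new names,

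$$(g_j-p_j)y_j=\sum_l\bar M_{jl}x_lp_l+O(t). \tag{5}$$

Equivalently, $(I+Y^{-1}\bar MX)p=O(1)$. The exchange alters each $|p_j|$ by at most a constant.

**Lemma 3.2.** *If $M$ is sufficient and $x_jy_j\asymp t$ for all $j$, then $\|(I+Y^{-1}MX)^{-1}\|\lesssim1$.*

*Proof:* Let $(I+Y^{-1}MX)v=h$ with $\|h\|\le1$, and put $u=Xv$. Then $u_j(Mu)_j=x_jy_jv_j(h_j-v_j)\lesssim t$. By (3), the negative ones among these numbers are also $O(t)$. Hence $v=O(1)$. ∎

The *graph* of a matrix $A$ has an arc $l\to j$ whenever $A_{jl}\ne0$. Loops count as cycles. The *weight* of a walk is the absolute value of the product of its entries. The next fact is known in an algebraic form (see Lin and Sturmfels [9]); we include a proof.

**Lemma 3.3.** *If all principal minors of $A$ lie in $[0,1]$, then the weights of its cycles are bounded by a constant depending only on $n$.*

*Proof:* Let $\lambda$ be the largest geometric mean of the absolute entries along a cycle. Suppose that $\lambda\to\infty$ along a sequence of such matrices. The arc lengths $\log(\lambda/|A_{jl}|)$ admit no negative cycle. Shortest-path potentials therefore give a diagonal similarity after which $|A_{jl}|\le\lambda$ for all $j,l$. It preserves principal minors and cycle weights.

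A subsequence of $A/\lambda$ now converges to a matrix that has a cycle and whose principal minors all vanish. But a shortest cycle has no chord, so the principal minor on its vertices is nonzero. This is a contradiction. ∎

**Lemma 3.4.** *If $n\ge2$, then $\|p\|\lesssim t^{-(n-2)/2}$ at every admissible point.*

*Proof:* Pivot on a set $J$ that maximizes $\det M_{JJ}\prod_{j\in J}(x_j/y_j)$. In the new names, all principal minors of $A=Y^{-1}\bar MX$ lie in $[0,1]$. Hence $\det(I+A)\ge1$, and all principal minors of $I+A$ are bounded. An off-diagonal cofactor of $I+A$ is a signed sum of path weights multiplied by principal minors. It therefore suffices to bound the weight of a path with distinct ends.

First, every vertex $i$ lies on a cycle. Otherwise, let $S$ be the set of other vertices reachable from $i$. The columns of $\bar M$ indexed by $S\cup\{i\}$ vanish outside the rows in $S$. So $\bar M_{SS}$ satisfies Condition 1.1, and the problem with data $(\bar M_{SS},\bar M_{Si})$ has a solution. Adding $x_i=1$ and zeros elsewhere gives a nonzero solution for $(\bar M,0)$, which is impossible.

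Put $d_j=x_j/y_j$, so that $t\lesssim d_j\lesssim1/t$. An arc $l\to j$ has weight $\asymp x_l/y_j\asymp\sqrt{d_ld_j}$. Up to constants, a cycle has weight $\prod d_j$. A path has weight $\prod d_j$ divided by the square roots of the values at its two ends.

Fix a path and a strongly connected component $K$ that it meets. Their common vertices form a subpath; let $D_K$ be the product of the $d_j$ over it. Let $K'$ be $K$ without the ends of the whole path, and let $H_K$ be the product of the $d_j$ over $K\setminus K'$. Clearly

$$D_K\le H_K\prod_{j\in K'}\max\{1,d_j\}.$$

Close the subpath by a return path in $K$, or by a cycle if it is a single vertex. The added vertices are distinct and lie in $K'$. The resulting closed walk splits into cycles, so Lemma 3.3 gives

$$D_K\lesssim\prod_{j\in K'}\max\{1,1/d_j\}.$$

The geometric mean of the two bounds gives $D_K/\sqrt{H_K}\lesssim t^{-|K'|/2}$. Multiply over the components, and use $\sum|K'|\le n-2$. ∎

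**Theorem 3.5.** *If $M$ is sufficient, then $N_M(\epsilon)\lesssim\log(1/\epsilon)$ for small $\epsilon$. For every $M$ of order $n\ge3$ satisfying Condition 1.1, $N_M(\epsilon)\lesssim\epsilon^{-(n-2)}$; hence $t^k\lesssim k^{-1/(n-2)}$ from every admissible initial point.*

*Proof:* By (2), the step lengths of the iterations with $t^k\in(t/2,t]$ have a bounded sum. By Lemmas 3.1, 3.2 and 3.4, each is $\gtrsim1$ in the first case and $\gtrsim t^{n-2}$ in the second. Sum over dyadic values of $t$. ∎

## 4. Jamming of the Line Search

We call an index $i$ *$\xi$-dominant* if $\xi|p_i|\ge1$ and $\xi|p_i|\ge|p_j|$ for all $j\ne i$. Such an index has a large negative error $E_i$. The line search then uses up the distance to the boundary of $U$ geometrically, while centering restores it only in proportion to the step length.

**Lemma 4.1.** *There is a constant $\xi_0>0$ with the following property. Consider $N$ consecutive iterations of total step length $W\le\xi_0$, at each of which the same index $i$ is $\xi_0$-dominant. Suppose that*

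(a) *the first of these iterates lies on the trajectory, or*

(b) *$U=U_\gamma$.*

*Then $\sum_k\theta_k|p_i^k|\lesssim1+\sqrt{NW}$.*

*Proof:* The constants below do not depend on $\xi_0$, which is chosen small at the end. Let $t_0$ be the first value of $t$. Since $r^+\ge(1-\theta)r$, we have $t^k\asymp t_0$ throughout.

Put $\lambda_k=(\theta_kp_i^k)^2\lesssim1$. Then $\theta_k\lesssim\xi_0$, so $\theta_k<1$ and the trial step $\theta_k/\chi$ was rejected. By dominance,

$$-E_i\asymp t_0p_i^2,\qquad |E_j|\lesssim\xi_0^2t_0p_i^2\quad(j\ne i).$$

Thus $a\cdot E<0$, and the trial step satisfies (2). By Lemma 3.1(ii), it was rejected because its value of $F$ lies outside $U$.

Write $F/t_0=(u_i,u')$, where $u'$ collects the other $2n-1$ coordinates. By (4), both the accepted step and the trial step decrease $u_i$ by a quantity $\asymp\lambda_k$, up to an error $O(\theta_k)$. Both change $u'$ by $O(\xi_0^2\lambda_k+\theta_k)$.

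We claim that there is a Lipschitz function $\ell$ such that each of these points belongs to $U$ exactly when $u_i\ge\ell(u')$.

In case (a), positivity of $u_i$ at the accepted points gives $\sum\lambda_k\lesssim1$. Hence all the points satisfy $u'=c'+O(\xi_0)$ and $u_i\le c_i+O(\xi_0)$, where $c=(c_i,c')$. The cone contains a cube about $c$. The function $\ell(u')=\min\{s:(s,u')\in U\}$ is convex and bounded near $c'$, so it is Lipschitz on a smaller cube. It has the required property.

In case (b), take $\ell(u')=\gamma\,(e\cdot u')/(2n-\gamma)$, which expresses the $i$th inequality defining $U_\gamma$. The other inequalities cannot fail. Each of the three terms in (4) satisfies them, the last one by dominance.

Now let $d_k=u_i-\ell(u')\ge0$ at the $k$th iterate. The accepted step and the rejected step give, respectively,

$$d_{k+1}\le d_k-C^{-1}\lambda_k+C\theta_k,\qquad d_k\le C(\lambda_k+\theta_k).$$

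Therefore $\sqrt{d_{k+1}}\le\varrho\sqrt{d_k}+O(\sqrt{\theta_k})$ for a constant $\varrho<1$, and $\lambda_k\lesssim d_k+\theta_k$. Summing, we obtain

$$\sum\sqrt{\lambda_k}\lesssim1+\sum\sqrt{\theta_k}\le1+\sqrt{NW}.\qquad∎$$

Fix $\omega\in(0,1/2)$ with $\beta/(1-\omega)^2\le(1+\beta)/2$. Suppose that $n\ge2$ and $F(z^1)=tc$. For an index $i$ and $R\ge2$, let $B_i(R)$ be the set of admissible $z$ such that

- $c\cdot F(z)\le t$;
- $x_i/x_i^1$ and $y_i/y_i^1$ lie in $[1/R,R]$;
- $x_j/x^1_j$ and $y_j/y_j^1$ lie in $[1-\omega,1+\omega]$ for $j\neq i$.

On this set $c\cdot F(z)\asymp t$, independently of $R$, and $g_j\le-(1-\beta)/2$ for $j\ne i$.

**Lemma 4.2.** *Let $\nu>0$. Suppose that for every $R\ge2$ and $\xi>0$ there is a $\sigma>0$ with the following property. For all small $t$, there is an admissible $(q,z^1)$ with $F(z^1)=tc$ such that, throughout $B_i(R)$, the index $i$ is $\xi$-dominant, $p_i$ has a fixed sign, and $|p_i|\ge\sigma t^{-\nu}$. Then $N_M(\epsilon)\gtrsim\epsilon^{-\nu}$ for small $\epsilon$.*

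*Proof:* Run ALG1 from $z^1$ until it leaves $B_i(R)$, which happens because $t^k\to0$. Let $N$ be the number of steps and $W$ their total length.

The variable $x_i$ moves monotonically, so Lemma 3.1(iii) gives $\sum\theta_k|p_i^k|\lesssim\log R$. Consequently $W\lesssim\sigma^{-1}t^\nu\log R$, and the logarithms of the variables with $j\ne i$ change by $O(\xi\log R)$. If $\xi$ is small enough for the given $R$, the exit must be caused by $x_i$ or $y_i$. For small $t$, Lemma 4.1(a) then yields

$$\log R\lesssim\sum\theta_k|p_i^k|\lesssim1+\sqrt{NW}.$$

Fix $R$ so large that this forces $NW\ge1$, and then fix $\xi$ and $\sigma$. We obtain $N\gtrsim t^{-\nu}$. All $N$ iterates have $t^k\gtrsim t$, so we may take $t$ to be a constant multiple of $\epsilon$. ∎

## 5. Matrices That Are Not Sufficient

We use a theorem of Cottle and Guu [4]: a matrix of order at least two is sufficient if and only if all $2\times2$ principal submatrices of all its principal pivotal transforms are sufficient.

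**Theorem 5.1.** *Suppose that $M$ satisfies Condition 1.1 and is not sufficient. Then, for every choice of parameters, $N_M(\epsilon)\gtrsim\epsilon^{-1/2}$ for small $\epsilon$.*

*Proof:* Consider a $2\times2$ $P_0$-matrix. If its off-diagonal entries are both zero or both nonzero, a positive row scaling makes their absolute values equal. The scaled matrix is positive semi-definite, so the original one is sufficient. A triangular matrix with positive diagonal is also sufficient. Hence, after pivoting and renumbering, we have

$$\bar M_{12}=0,\qquad\bar M_{21}\ne0,\qquad\bar M_{11}\bar M_{22}=0.$$

We verify the hypothesis of Lemma 4.2 with $i=2$ and $\nu=1/2$. We may work in the new names, because $p_j+p'_j=O(1)$.

Given $R$ and $\xi$, choose $\alpha>0$ with $R\alpha$ small, and then let $t$ be small. The implied constants below do not depend on $R$ or $\alpha$. Define $z^1$ by $x_jy_j=ta_j$ for all $j$, by $y_j=1/(1+\|M\|_\infty)$ for $j\ge3$, and by

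$$(x_1,x_2)=\begin{cases}(\alpha,\sqrt t)&\text{if }\bar M_{22}>0,\\(\sqrt t,\alpha)&\text{if }\bar M_{22}=0.\end{cases}$$

In the original names, put $q=y^1-Mx^1-tb$. Then $(q,z^1)$ is admissible and $F(z^1)=tc$.

Let $z\in B_2(R)$, and put $S=1+x_1|p_1|+x_2|p_2|$. For $j\ge3$ we have $y_j\asymp1$ and $x_j\asymp t$. The corresponding rows of (5) give $|p_j|\lesssim S$. The first two rows become

$$(y_1+\bar M_{11}x_1)p_1=g_1y_1+O(tS), \tag{6}$$

$$(y_2+\bar M_{22}x_2)p_2=g_2y_2-\bar M_{21}x_1p_1+O(tS). \tag{7}$$

*Case $\bar M_{22}>0$.* Here $\bar M_{11}=0$, and (6) gives $p_1=g_1+O(\alpha S)$. By (7), $S\lesssim1+\alpha|p_1|$. Hence $S\lesssim1$ and $-p_1\asymp1$. The middle term on the right of (7) has size $\asymp\alpha$ and dominates the others. So $p_2$ has the sign of $\bar M_{21}$, and $|p_2|\gtrsim\alpha/(R\sqrt t)$. All other $p_j$ are bounded.

*Case $\bar M_{22}=0$.* Now $x_1\asymp y_1\asymp\sqrt t$ and $y_2\asymp t/x_2$. By (6), $-p_1$ is a quantity $\asymp1$ plus $O(\sqrt t\,S)$. By (7),

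$$x_2|p_2|\lesssim x_2+x_2^2|p_1|/\sqrt t+x_2^2S.$$

Since $x_2\le R\alpha$ is small, it follows that $S\lesssim1+x_2^2|p_1|/\sqrt t$, and then that $-p_1\asymp1$. The middle term on the right of (7) has size $\asymp\sqrt t$ and again dominates. So $p_2$ has the sign of $\bar M_{21}$, and $|p_2|\asymp x_2/\sqrt t\ge\alpha/(R\sqrt t)$. Finally, $|p_j|\lesssim1+R\alpha|p_2|$ for $j\neq2$.

In both cases the index 2 is $\xi$-dominant, as required. ∎

The exponent in this theorem cannot be increased.

**Theorem 5.2.** *For every choice of parameters, the matrix*

$$M=\begin{pmatrix}1&1&0\\1&1&0\\1&-1&1\end{pmatrix}$$

*satisfies $N_M(\epsilon)\asymp\epsilon^{-1/2}$ for small $\epsilon$.*

*Proof:* Condition 1.1 is checked block by block. The vector $u=(1,-1,-1)$ shows that $M$ is not sufficient, so Theorem 5.1 applies. For the upper bound, it suffices to show that $O(t^{-1/2})$ iterations have $t^k\in(t/2,t]$. Sums below run over these iterations; recall that $\sum\theta_k\lesssim1$.

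Put $s=y_3-x_3$ and $v=\Delta s=\Delta x_1-\Delta x_2+\Delta r_3$. We first show that $v$ is bounded and has bounded total variation.

Restrict all vectors to the first two coordinates, and let $M'$ be the leading $2\times2$ block. It is positive semi-definite, so Lemma 3.2 gives $\|(Y+XM')^{-1}\|\lesssim1/t$ and $p_1,p_2=O(1)$. We have

$$(Y+XM')\Delta x=h,\qquad h=\beta t^ka-Xy-X\Delta r.$$

Subtracting this equation from the one at the next iterate gives

$$(Y^++X^+M')(\Delta x^+-\Delta x)=h^+-h-\theta_k(\Delta Y+\Delta X\,M')\Delta x.$$

Since $M'\Delta x=\Delta y-\Delta r$, the right-hand side is $O(\theta_kt+t^k-t^{k+1})$. The same bound holds for the change in $\Delta r_3$. Thus $|v^k|\lesssim1$ and $\sum|v^{k+1}-v^k|\lesssim1$.

Next, $(x_3+y_3)p_3=g_3y_3-v$ and $(x_3+y_3)^2\asymp s^2+t$. By Lemma 3.1(iv), the number of iterations is

$$\lesssim1+\sum\frac{\theta_k(v^k)^2}{(s^k)^2+t}.$$

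Let $A_k=\arctan(s^k/\sqrt t)$. Lemma 3.1(iii) gives $|\theta v|\lesssim x_3+y_3$, so the mean value theorem yields

$$v^k(A_{k+1}-A_k)\gtrsim\sqrt t\,\frac{\theta_k(v^k)^2}{(s^k)^2+t}.$$

The left-hand sides have a bounded sum, by summation by parts. ∎

## 6. A Cascade of Amplifying Blocks

We build $f(x)=Mx+q$ from two kinds of blocks. Each has an *input* $s$, which is a linear function of the variables of earlier blocks.

- A *scalar block* has one variable $u$, with $f_u=u+s+q_u$.
- A *pair block* has variables $u_+,u_-$, with $f_\pm=u_++u_-\mp s+q_\pm$. Its *output* is $s'=u_+-u_-$.

The resulting matrix is block triangular, and its diagonal blocks are all-ones matrices. It therefore satisfies Condition 1.1. In a scalar block the Newton equation gives

$$(u+y_u)p_u=g_uy_u-\Delta s+O(t),\qquad (u+y_u)p'_u=g_uu+\Delta s+O(t). \tag{8}$$

**Lemma 6.1.** *If $u_\pm\asymp1$ in a pair block and $t$ is small, then*

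$$\Delta s'=G\,(\Delta s+O(t))\ \text{ with }G\asymp1/t,\qquad |p_\pm|\lesssim1+|\Delta s'|.$$

*Proof:* We have $y_\pm\asymp t$ and $\Delta y_\pm=-(y_\pm/u_\pm)\Delta u_\pm+O(t)$. Adding the two linear equations of the block gives $\Delta u_++\Delta u_-=O(t)(1+|\Delta s'|)$. Subtracting them then gives

$$4\Delta s=\bigl(y_+/u_++y_-/u_-+O(t^2)\bigr)\Delta s'+O(t).\qquad∎$$

A *cascade of length $m$* with input $s_0$ consists of $m$ pair blocks and one scalar block. The $j$th pair block has variables $u_{j,\pm}$, input $s_{j-1}$ and output $s_j$. The scalar block has variable $h$ and input $s_m$.

**Theorem 6.2.** *For every $n=2m+2\ge4$ there is a matrix of order $n$ with entries $0,\pm1$, satisfying Condition 1.1, such that $N_M(\epsilon)\gtrsim\epsilon^{-(n-2)/2}$ for every choice of parameters and small $\epsilon$.*

*Proof:* Take a scalar block with variable $u_0$ and input zero, followed by a cascade with input $s_0=u_0$. Start from $u_0=h=\sqrt t$ and $u_{j,\pm}=1$, and choose $y$ and $q$ so that $F(z^1)=tc$. Each entry of $q$ tends to $0$ or $-2$ as $t\to0$, so the point is admissible.

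On $B_h(R)$, equation (8) gives $-\Delta s_0\asymp\sqrt t$. By Lemma 6.1, $-\Delta s_j\asymp t^{1/2-j}$. Applying (8) again gives $p_h\gtrsim t^{-m}/R$, while all other $p_j$ are $O(t^{1/2-m})$. Lemma 4.2 applies with $\nu=m$. ∎

The same example shows that the exponent in Lemma 3.4 is exact for even $n$.

## 7. Sublinear Convergence of a Single Sequence

A cascade delays the algorithm when its input changes sign quickly. The trajectory is a semialgebraic curve, so along it a linear function changes sign only finitely often. We now use the errors of the algorithm itself to produce infinitely many sign changes.

**Condition 7.1.** $U=U_\gamma$, and

$$\beta=\tfrac13+\eta,\quad 0<\eta\le10^{-5},\qquad\chi\le\frac{\eta}{100},\qquad1-\gamma\le\frac{\eta}{100},\qquad\gamma(1+\phi)\ge1.$$

**Theorem 7.2.** *Assume Condition 7.1. For every sufficiently large $m$, there is a problem of order $n\le2.01m$ satisfying Condition 1.1, with $M\in\{0,\pm1\}^{n\times n}$ and $q\in\{0,-2\}^n$, and an admissible initial point such that*

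$$t^k\gtrsim k^{-1/m}\quad\text{for every }k\ge1.$$

We describe the problem and prove three lemmas before proving the theorem.

### 7.1 The Problem

Put $K=\lceil m/1000\rceil$. The blocks are, in order:

1. a pair block with variables $v_\pm$, input zero and output $\zeta$;
2. a scalar block with variable $u_0$ and input zero;
3. a cascade of length $m$ with input $s_0=\zeta-u_0$;
4. $K$ scalar blocks, each with input $u_{m,-}$.

The entries of $q$ are $-2$ in pair blocks and $0$ in scalar blocks. Thus $n=2m+4+K$. We take $m$ so large that $n\le2.01m$ and $n(1-\gamma)\ge4$. Note that $K\ge10n(1-\gamma)$.

Call a step *full* if $\theta=1$ and *short* otherwise. Under short steps the ratio $\zeta/u_0$ drifts slowly downward, whereas the error of a full step drives it upward. The last $K$ blocks prevent full steps while the ratio is above one. The ratio therefore oscillates about one.

Let $\mu=t/\sqrt{2n}$, the mean of the coordinates of $F$. Choose a small $\tau>0$. Let $u_0>0$ solve $u_0(u_0+\tau)=\tau$, and put $v_\pm=1\pm u_0$. Determine the remaining variables block by block so that $r=\tau e$ and all their products $x_jy_j$ equal $\tau$; this is possible by [7, Lemma 4.2]. The resulting point $z^1$ is admissible.

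Below, $o(1)$ refers to $\mu\to0$ with the problem fixed. Since $\mu$ decreases, all such terms stay as small as we wish if the initial $\tau$ is small enough.

The relations $r=\tau e$ and $v_++v_-=2$ persist along the iterates. Indeed, with $\tilde\beta=\beta\mu/\tau$, the Newton equation gives

$$\Delta\tau=(\tilde\beta-1)\tau,\qquad\Delta v_\pm=\tilde\beta(1-v_\pm),\qquad\Delta\zeta=-\tilde\beta\zeta.$$

Membership in $U_\gamma$ implies $\gamma\mu\le\tau\le(2-\gamma)\mu$. Hence $|\tilde\beta-\beta|\le\eta/100$. It also implies $-1<g_j\le-0.66$ for all $j$. Define

$$\rho=\zeta/u_0>0,\qquad\delta=u_0y_0/\tau-1,\qquad V=-\tilde\beta-p_0.$$

Initially $\rho=2$ and $\delta=0$. Observe that

$$s_0=u_0(\rho-1),\qquad\Delta s_0=u_0\bigl((\rho-1)p_0+\rho V\bigr). \tag{9}$$

### 7.2 The Oscillation

**Lemma 7.3.**

(i) *Always $0\le\delta\lesssim1$. After a full step, $\delta^+\ge1/4$. After a short step,*

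$$(1-\theta)\delta\le\delta^+\le(1-\theta/4)\delta+\chi\theta.$$

(ii) *Always $-6\eta\theta\le\log(\rho^+/\rho)\le\theta/2$.*

(iii) *If $\delta\le\eta$, then $-2\eta\le V\le-\eta$ and $\log(\rho^+/\rho)\le-\eta\theta$.*

(iv) *If $\delta\ge1/10$, then $\log(\rho^+/\rho)\ge\theta/80$.*

*Proof:* Since $y_0=u_0+\tau$, both $u_0$ and $y_0$ are $\asymp\sqrt\mu$. By (8), both $p_0$ and $p_0'$ equal $g_0/2+o(1)$. Thus $0.1\le p_0p_0'\le g_0^2/4\le1/4$. By (4),

$$\delta^+=\frac{(1-\theta)\delta+\theta^2(1+\delta)p_0p_0'}{1-\theta+\theta\tilde\beta}.$$

This and Lemma 3.1(i) give (i). Next, $g_0=\tilde\beta/(1+\delta)-1$, so

$$V=\frac12-\frac32\tilde\beta+\frac{\tilde\beta}{2}\cdot\frac{\delta}{1+\delta}+o(1).$$

It follows that $-2\eta\le V\le0.2$ always, that $V\le-\eta$ if $\delta\le\eta$, and that $V\ge1/70$ if $\delta\ge1/10$. Finally, $\rho^+/\rho=1+\theta V/(1+\theta p_0)$, where $0.4\le1+\theta p_0\le1$. ∎

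**Lemma 7.4.** *There is a constant $L$ with the following properties.*

(i) *If $\pm s_{j-1}\ge L\mu$, then $\pm s_j\ge1$. If $|s_{j-1}|\le L\mu$, then $y_{j,\pm}=O(\mu)$ and $u_{j,+}+u_{j,-}=2+O(\mu)$.*

(ii) *If $s_0\ge L\mu$, the step is short.*

(iii) *If $\delta\le\eta$ and $|s_0|\le L\mu$, then $-\Delta s_0\asymp\sqrt\mu$ and the step is short.*

(iv) *If $\delta\le\eta$ and $\rho\le1-25\eta$, the step is full.*

*Proof:* (i) In a pair block,

$$y_--y_+=2s,\qquad u_++u_-=2-\tau+(y_++y_-)/2.$$

If $s\ge L\mu$ and $L$ is large, then $u_-\le1/4$, and hence $s'\ge1$. The negative case is symmetric. One of $u_\pm$ is always at least $1/2$, so one of $y_\pm$ is $O(\mu)$. If $|s|\le L\mu$, both are.

(ii) By (i), $s_{m-1}\ge1$, so $u_{m,-}=O(\mu)$. Suppose that the step is full. Then $\Delta u_{m,-}=O(\mu)$ by Lemma 3.1(iii). In each of the last $K$ blocks, (8) shows that both $p$ and $p'$ equal $g/2+o(1)$. The error there is at least $0.105\mu$, so the new product is at least $1.3\beta\mu$.

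The new residual coordinates equal $\beta\mu$, so $\beta\mu\ge\gamma\mu^+$. Summing all coordinates of $F(z^+)$ gives $2n\ge\gamma(2n+0.3K)$. This contradicts $K\ge10n(1-\gamma)$.

(iii) Here $\rho=1+o(1)$, so the estimate follows from (9) and Lemma 7.3(iii). A full step would imply $\Delta y_{1,\pm}=O(\mu)$, by (i) and Lemma 3.1(iii). Then $\Delta s_0=O(\mu)$, a contradiction.

(iv) By (9), $-s_0\asymp\sqrt\mu$ and $|\Delta s_0/s_0-p_0|\le0.08$. Since $\delta\le\eta$, we have $|p_0+1/3|\le0.01$.

Consider any pair block whose input satisfies $-s\gtrsim\sqrt\mu$, $\Delta s=o(1)$ and $\Delta s=O(|s|)$. The identities in (i) give

$$u_+=o(1),\qquad u_-\ge3/2,\qquad y_-=O(\mu),\qquad y_+=2|s|(1+o(1)).$$

Thus $\Delta u_+=o(1)(1+|p_+'|)$ and $\Delta y_-=O(\mu)(1+|\Delta u_-|)$. Substitute these into

$$\Delta y_-=\Delta u_++\Delta u_-+\Delta s+\Delta\tau,\qquad\Delta y_+=\Delta y_--2\Delta s.$$

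We obtain $p'_+=\Delta s/s+o(1)$ and $\Delta u_\pm=o(1)$.

Apply this successively along the cascade. In the first pair block, $p'_+\in[-0.45,-0.2]$, so $p_+=g_+-p'_+<0$ and $E_{1,+}\ge0$. In the later pair blocks, $p'_+=o(1)$. In all of them, $p_-=o(1)$. By (8), $p_h=o(1)$, and $p'=o(1)$ in the last $K$ blocks. Also $\Delta v_\pm=o(1)$.

Hence every error is $o(\mu)$ except $E_0$ and $E_{1,+}$. These two are nonnegative, and each is at most a quarter of the corresponding product $x_jy_j$. In $U_\gamma$, any two coordinates sum to at most $(2+2n(1-\gamma))\mu$. After a full step, every coordinate of $F$ is therefore at least $(\beta-o(1))\mu$, and

$$\frac{\mu^+}{\mu}\le\beta+\frac1{4n}+\frac{1-\gamma}4+o(1)\le\beta+\frac5{16}(1-\gamma)+o(1).$$

Since $5/16<\beta$, test (1) holds. So does (2), because $\mu^+\le\beta\mu/\gamma\le(1+\phi)\beta\mu$. ∎

Call an iterate *ready* if $\delta\le\eta$ and $\log\rho\ge0.003$. The initial point is ready. In the rest of this section, *time* means the sum of the step lengths. Since $\tau^+\ge\tilde\beta^{\,\theta}\tau$, the value of $\mu$ falls by a bounded factor in bounded time. As $\mu\to0$, time tends to infinity.

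**Lemma 7.5.** *There are infinitely many ready iterates, beginning with $z^1$, such that consecutive ones are separated by a bounded time and by at least one full step.*

*Proof:* Start from a ready iterate. While the steps are short, $\delta\le\eta$ persists and $\log\rho$ decreases at rate at least $\eta$. By Lemma 7.4, the first full step occurs within time $O(1+\log\rho)$, at a point with

$$s_0<-L\mu,\qquad 1-26\eta\le\rho<1. \tag{10}$$

After this step, $-33\eta\le\log\rho\le0$ and $\delta\ge1/4$.

Now follow the iterates until $\delta<1/10$. Meanwhile $\log\rho$ increases at rate at least $1/80$. After time 1, it is large enough for Lemma 7.4(ii) to exclude further full steps. Lemma 7.3(i) then gives $\delta<1/10$ within a bounded time. The same lemma shows that this takes time at least $0.6$ after the last full step. At that moment,

$$\log\rho\ge0.6/80-33\eta\ge0.007.$$

Continue until a further time $1/(2000\eta)$ has elapsed. By Lemma 7.3(ii), $\log\rho\ge0.003$ throughout, so all these steps are short. At the end,

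$$\delta\le\tfrac1{10}\exp\bigl(-1/(8000\eta)\bigr)+4\chi\le\eta.$$

The iterate is ready again. The time since the first full step is bounded by a constant independent of the ready iterate we started from. By Lemma 7.3(ii), so is the new value of $\log\rho$. The lemma follows by induction. ∎

We now prove Theorem 7.2. Consider the iterations from one of these ready iterates to the next full step. They all have $\delta\le\eta$, and their values of $\mu$ are comparable. At the beginning $s_m\ge1$, so $h=O(\mu)$. At the end $s_m\le-1$ by (10), so $h\ge1/2$.

Take the first of these iterates with $h\ge\sqrt\mu$, and let $\mu_1$ be its value of $\mu$. By Lemma 3.1(iii), $h\asymp\sqrt{\mu_1}$ there. For a large constant $R$, consider the $N$ consecutive iterations from this point during which $\sqrt{\mu_1}\le h\le R\sqrt{\mu_1}$. Let $W$ be their total step length.

At each of them, $|s_m|\lesssim R\sqrt{\mu_1}$. Lemma 7.4(i), applied backward along the cascade, gives $|s_j|\le L\mu$ for $j<m$ and $u_{j,\pm}=1+o(1)$ for $1\le j\le m$. By Lemmas 7.4(iii) and 6.1, $-\Delta s_j\asymp\mu_1^{1/2-j}$. Equation (8) now yields

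$$p_h\gtrsim\mu_1^{-m}/R,$$

while all other $p_j$ are $O(\mu_1^{1/2-m})$. Thus $h$ is $\xi_0$-dominant, and it increases until it exceeds $R\sqrt{\mu_1}$. It follows that

$$\sum\theta_kp_h^k\asymp\log R,\qquad W\lesssim\mu_1^mR\log R.$$

Fix $R$ large, before choosing the initial $\tau$. Lemma 4.1(b) then gives $NW\ge1$, so $N\gtrsim\mu_1^{-m}$.

Finally, let $k$ be an iteration after the first interval of Lemma 7.5, and apply this estimate to the last interval completed before $k$. We obtain $k\gtrsim\mu_1^{-m}$ and $t^k\asymp\mu_1$. Hence $t^k\gtrsim k^{-1/m}$. In the first interval, $t^k\asymp t^1$. This completes the proof of Theorem 7.2. ∎

## 8. Concluding Remarks

Among the matrices to which the convergence theorem of [7] applies for every $q$, the sufficient ones are exactly those on which ALG1 has a uniform linear rate. No matrix in this class has a worst-case iteration count strictly between the orders $\log(1/\epsilon)$ and $\epsilon^{-1/2}$.

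The lower bounds in Theorems 5.1 and 6.2 also hold for the locally quadratic algorithm ALG2 of [7]. No full step occurs in the proof of Lemma 4.2, and the two algorithms agree on short steps.

Our lower bounds concern these algorithms. They use both the fixed centering parameter and the rule of taking the first acceptable step, and they do not extend automatically to methods with separate centering steps. The problems of Sections 6 and 7 can be solved easily block by block.

Two questions remain. For even $n\ge4$, the worst exponent lies between $(n-2)/2$ and $n-2$, and we have not closed this gap. We also do not know whether a single sublinearly convergent sequence exists for parameters outside Condition 7.1.
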